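# The Price of Point Sensors: Sharp Observation Times for Kernel Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel observer recovers a linearly evolving combination of $M$ atoms from $N$ point sensors. If $N$ is at least the cyclic index $\ell$ of the dynamics, unrestricted linear sensors need only $\lceil M/N\rceil$ consecutive noise-free snapshots. We ask how much longer point sensors can take.

For an analytic dictionary whose atoms satisfy $\nu$ independent homogeneous algebraic relations, and for $N>\ell$, we prove that $\max\{\lceil M/N\rceil,\ \nu+3-N\}$ snapshots suffice for almost every placement. Gaussian dictionaries attain this bound for every possible $\nu$. Hence, for $N>\ell$, point sensors lose no time if $\nu\le\lceil2\sqrt M\rceil-3$, and this threshold is exact.

For Gaussian atoms on a full grid of side $m$, with $N\le M/2$, the worst observation time over all dynamics with $\ell\le N$ has order $\min(m,N)M/N$. It equals $(\tfrac14+o(1))\,mM/N$ when $1\ll m\ll N\ll M$.

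## 1 Introduction

Monitoring a spatiotemporal process with few sensors means substituting time for space. The kernel observers of Kingravi, Maske and Chowdhary [1, 2] do so by placing linear dynamics on the weights of a kernel model. These authors show that the cyclic index $\ell$ bounds the number of sensors from below, and they construct a measurement map with $\ell$ rows that attains the bound. They also note that this map is abstract, since the rows of a physical measurement matrix must be values of the feature map.

In this paper we ask what that constraint costs. For analytic atoms it is easy to see that it costs no extra sensors (Lemma 1). It can cost a great deal of time, and for Gaussian atoms the loss is governed by additive relations among the centers. Our main contributions are the following.

- We prove a rank inequality for every analytic dictionary and every transition matrix with $\ell\le N$ (Theorem 1). For $N>\ell$, it gives the exact number of relations at which a delay first becomes possible (Corollary 1).
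- We determine the order of the worst delay for Gaussian grids with $N\le M/2$, and its leading constant when $1\ll m\ll N\ll M$ (Theorem 2 and Corollary 2).

### 1.1 Related Work

The observability conditions in [1, 2] use at least $M$ time instances, however many sensors are available. For $N$ independent sensors, the elementary bounds on the observability index of an observable pair are $\lceil M/N\rceil$ and $M-N+1$. By Rosenbrock's structure theorem [3], unrestricted sensors attain the first bound whenever $N\ge\ell$.

Related nonsingularity results for random block Krylov matrices appear in computer algebra [4] and numerical linear algebra [5]. They use starting vectors with freely chosen entries, whereas ours lie on a prescribed variety. Theorem 1 interpolates between the two elementary bounds according to the codimension of that variety.

Dynamical sampling [6] characterizes the sets of coordinates that determine a state, and gives a span criterion for a given number of iterations to suffice. Reza and Faraji [7] bound the history length needed by a given sensor matrix under spectral assumptions on the dynamics. In contrast, we optimize the placement and seek bounds that are uniform over the dynamics.

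Our proofs borrow three classical ideas. Lemma 1 rests on the Hautus eigenvector test [8]. Differentiating a linear dependence among general points, as in Proposition 2, is the idea behind Terracini's lemma (see [9]). Lemma 2 uses Abel's formula for the Casoratian of a linear recurrence. We prove the forms that we need.

## 2 Preliminaries on Feature Varieties

Let $\Omega\subset\mathbb R^d$ be open and connected. An *analytic dictionary* is a list $\psi=(\psi_1,\dots,\psi_M)$ of $M\ge2$ linearly independent real-analytic functions on $\Omega$. Given $A\in\mathbb R^{M\times M}$ and sampling locations $x_1,\dots,x_N$, the system and its observability matrix are

$$
w_{t+1}=Aw_t,\qquad y_t=Kw_t,\qquad K_{ij}=\psi_j(x_i),\qquad
\mathcal O_L=\begin{bmatrix}K\\ KA\\ \vdots\\ KA^{L-1}\end{bmatrix}.
$$

Let $\rho(N,L)$ be the largest rank of $\mathcal O_L$ over all placements. The *observation time* $L^*(A,N)$ is the least $L$ with $\rho(N,L)=M$. Clearly $L^*\ge\lceil M/N\rceil$.

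The cyclic index $\ell$ is the largest geometric multiplicity of a complex eigenvalue of $A$. For $N\ge\ell$, let $\delta$ be the sum, over the distinct eigenvalues, of the size of the $N$-th largest Jordan block. A missing block has size zero, so $\delta=0$ whenever $N>\ell$.

**Definition 1. (Feature Variety and Relation Number)** Let $V=\mathbb C^M$, and regard $\psi(x)$ as an element of $V^*$. The *feature variety* $Y\subset V^*$ is the Zariski closure of $\{t\psi(x):t\in\mathbb C,\ x\in\Omega\}$. The *relation number* is $\nu=M-\dim Y$.

The cone $Y$ spans $V^*$ because the atoms are independent. It is irreducible because analytic functions on a connected domain have no zero divisors. In particular $0\le\nu\le M-2$. For Gaussian atoms, $\nu$ can be read off from the centers.

**Remark 1.** Let $\psi_j(x)=\exp(-\|x-c_j\|^2/2)$ with distinct centers. Other bandwidths reduce to this one by scaling. Write $c_j=c_0+\sum_{k=1}^n a_{jk}h_k$, where $a_j\in\mathbb Z^n$ and $h_1,\dots,h_n$ are linearly independent over $\mathbb Q$. With $\theta_k(x)=e^{\langle h_k,x\rangle}$ we have

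$$
\psi_j(x)=\alpha_j\,\beta(x)\,\theta(x)^{a_j},\qquad \alpha_j>0,\quad \beta(x)>0. \tag{1}
$$

Distinct exponentials are linearly independent on $\Omega$, so $\theta(\Omega)$ is Zariski dense in $\mathbb C^n$. Thus $Y$ is parametrized by monomials, and its dimension is the rank of the matrix with rows $(1,a_j)$. Equivalently, $\nu$ is the number of independent integer relations $\sum_j k_jc_j=0$ with $\sum_j k_j=0$.

We now fix notation. Let $P_L$ denote the complex polynomials in $z$ of degree less than $L$. Polynomials act on $V$ through $A$, and on $V^*$ through its transpose. So do rational functions with no pole at an eigenvalue. For $\mathbf u=(u_1,\dots,u_N)\in Y^N$, the states invisible for $L$ steps form the space

$$
Z_L(\mathbf u)=\{w\in V:\ \langle u_j,gw\rangle=0\text{ for all }j\text{ and all }g\in P_L\}.
$$

A *syzygy* is a tuple $p\in P_L^N$ with $\sum_jp_ju_j=0$. A property holds for *general* points of an irreducible variety if it holds on a nonempty Zariski-open subset. Let $\kappa(N,L)$ be the dimension of $Z_L(\mathbf u)$ for general $\mathbf u$, which is also its minimum.

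**Lemma 1.**

1. *We have $\rho(N,L)=M-\kappa(N,L)$, and almost every placement attains this rank.*
2. *If $N\ge\ell$ and $\mathbf u$ is general, then $Z_1$ contains no nonzero $A$-invariant subspace. Consequently $Z_{L+1}\subsetneq Z_L$ whenever $Z_L\neq0$, and $gw\ne0$ for all nonzero $g\in P_L$ and nonzero $w\in Z_L$.*

*Proof.* Each minor of $\mathcal O_L$ is homogeneous in each row $u_j$ of $K$. If it is not identically zero on $Y^N$, it defines a nonzero analytic function on $\Omega^N$, whose zero set is null. This proves the first claim.

Each eigenspace has dimension at most $N$. Since $Y$ spans $V^*$, we can choose $u_1,\dots,u_N$ successively so that they have no nonzero common zero in that eigenspace. This condition is open, so a general $\mathbf u$ satisfies it for all eigenspaces. Every nonzero invariant subspace contains an eigenvector, and hence cannot lie in $Z_1$.

Finally, $Z_{L+1}=Z_L$ would make $Z_L$ invariant, and $gw=0$ would make $P_Lw\subset Z_1$ invariant. ∎

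In particular, $L^*(A,N)\le M$ for every $N\ge\ell$. The second part of the lemma holds for any irreducible cone spanning $V^*$.

## 3 Discussion of Theoretical Results

Evenly spaced centers can make an observer slow even when the dynamics are cyclic. As the smallest case, take the centers $0,1,2,3$ on the line. Up to the factors in (1), the atoms are $1,\theta,\theta^2,\theta^3$. Let $A$ be a companion matrix that sends each of the first three atoms to the next. For any two sensors, both

$$
f=(\theta-\theta(x_1))(\theta-\theta(x_2))\qquad\text{and}\qquad Af=\theta f
$$

vanish at the sensors. Four measurements therefore fail to determine four weights. The reason is that $A$ acts on $f$ by pointwise multiplication, which carries no information from one location to another. If the center $3$ is replaced by $\sqrt{10}$, then $\nu$ drops from $2$ to $1$. By Corollary 1, two snapshots then suffice for every cyclic $A$.

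On a higher-dimensional grid, a larger delay arises when a power $A^s$ acts by pointwise multiplication on a large subspace. Theorem 2 shows that, for $1\ll m\ll N\ll M$, no dynamics are asymptotically slower than these. Table 1 illustrates the size of the effect.

**Table 1:** Snapshots needed for a $100\times100$ Gaussian grid, from Proposition 1 and Theorem 2.

| Sensors $N$ | Unrestricted sensors | Best point sensors, worst $A$ with $\ell\le N$ |
|---|---|---|
| 50 | 200 | between 5001 and 5300 |
| 500 | 20 | between 501 and 530 |
| 2500 | 4 | between 101 and 106 |

## 4 Main Theorems and Their Proofs

### 4.1 Slow Dynamics

We begin with the construction that supplies all of our lower bounds on observation time.

**Proposition 1.** *Suppose that the centers of a Gaussian dictionary contain $bs$ disjoint $m$-term arithmetic progressions with the same difference $h\neq0$. Then there is a cyclic matrix $A$, with any prescribed real monic characteristic polynomial of degree $M$, such that for all $N,L\ge1$ and every placement,*

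$$
\dim\ker\mathcal O_L\ \ge\ b(sm-L+1)-Ns. \tag{2}
$$

*In particular, $L^*(A,N)\ge sm+1-Ns/b$.*

*Proof.* Rescale the atoms to $\phi_c(x)=\exp(\langle c,x\rangle-\|x\|^2/2)$. Then $\phi_{c+h}=\vartheta\phi_c$, where $\vartheta=e^{\langle h,x\rangle}$.

Split the progressions into $b$ groups of $s$. Within a group, list the $s$ first terms, then the $s$ second terms in the same order, and so on. The resulting atoms $g_0,\dots,g_{sm-1}$ satisfy $g_{t+s}=\vartheta g_t$. Concatenate the $b$ lists and append the unused atoms. Let $A$ be the companion matrix of the prescribed polynomial in this basis, so that it sends every atom except the last to its successor.

We may assume $L\le sm$, since (2) is otherwise trivial. Let $E$ be spanned by the first $sm-L+1$ atoms of each group. Every $f\in E$ satisfies $A^{t+s}f=\vartheta A^tf$ whenever $t+s<L$. Thus, if its first $s$ snapshots vanish at the sensors, so do its first $L$. This imposes at most $Ns$ linear conditions on $E$, which proves (2). ∎

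The eigenvalues may be chosen distinct, real and nonzero, so these systems satisfy the spectral hypotheses of [1].

### 4.2 Dictionaries with Few Relations

We next show that a loss of rank forces many relations. In Proposition 2 and in the induction that follows it, $Y\subset V^*$ may be any irreducible spanning cone of codimension $\nu$, and $A$ any complex operator.

We will use the following *symmetry principle*. On an irreducible variety, a constructible condition either holds at general points or fails at general points. If permuting the sensors preserves the variety, then for a condition on the $j$-th sensor, the alternative that occurs does not depend on $j$.

**Proposition 2.** *Let $N\ge\max(\ell,2)$ and $\kappa=\kappa(N,L)\ge1$. Suppose that a general $\mathbf u$ has a syzygy $p$ whose components all have degree $L-1$, have no common root, and vanish at no eigenvalue of $A$. Then*

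$$
\nu\ge\kappa+N+L-3.
$$

*Proof.* We will construct many vectors normal to $Y$ at $u_1$ by moving the other sensors.

*Step 1: the incidence variety.* Let $U\subset Y^N$ be a dense open set, invariant under permutations, on which the hypothesis and Lemma 1(2) hold, all $u_j$ are smooth points, and $\dim Z_L=\kappa$. Then

$$
I=\{(\mathbf u,w):\mathbf u\in U,\ w\in Z_L(\mathbf u)\}
$$

is a vector bundle over $U$, so it is smooth and irreducible.

Let $\mathcal T_j$ be the tangent space of $Y$ at $u_j$. Its annihilator $\mathcal T_j^\perp\subset V$ has dimension $\nu$. Every $(t_1,\dots,t_N)\in\prod_j\mathcal T_j$ lifts to a tangent vector $(t_1,\dots,t_N,v)$ of $I$. Differentiating the equations of $I$ gives

$$
\langle u_j,gv\rangle=-\langle t_j,gw\rangle\qquad(g\in P_L,\ 1\le j\le N). \tag{3}
$$

Define $Q_j=\{g\in P_L: gw\in\mathcal T_j^\perp\}$. Putting $g=p_j$ in (3) and summing gives $\sum_j\langle t_j,p_jw\rangle=0$. The $t_j$ are arbitrary, so $p_j\in Q_j$.

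Let $e_j$ be the monic greatest common divisor of $Q_j$. It divides $p_j$, so none of its roots is an eigenvalue. For $\zeta$ outside the spectrum, put $F_j(\zeta)=\langle u_j,(z-\zeta)^{-1}w\rangle$. Division by $z-\zeta$ shows that

$$
\langle u_j,\,g\,(z-\zeta)^{-1}w\rangle=g(\zeta)F_j(\zeta)\qquad(g\in P_{L+1}). \tag{4}
$$

*Step 2: choice of a point.* By the symmetry principle, the following hold on a dense open subset $I^\circ\subset I$.

- **(a)** All the $Q_j$ have the same constant codimension $\sigma$ in $P_L$.
- **(b)** The statement "$F_j$ vanishes at every root of $e_j$" is true for all $j$ or false for all $j$.
- **(c)** We have $w\ne0$, and no $F_j$ is identically zero.

For (c), note that if all $F_j$ vanished identically, then $\mathbb C[z]w$ would be an invariant subspace of $Z_1$.

We claim that $\sigma\ge1$. Otherwise (3) gives $v\in Z_L$ for every tangent vector at a point of $I^\circ$. The closure of the image of $I\to V$ is then irreducible of dimension at most $\kappa$. It contains every $Z_L(\mathbf u)$, so these spaces all coincide. Their common value is annihilated by a dense subset of $Y$, and hence is zero. This contradicts $\kappa\ge1$.

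Fix $\mathbf u$ whose fiber meets $I^\circ$, and fix its syzygy $p$. By Lemma 1, each $(z-\zeta)Z_{L+1}$ is a proper subspace of $Z_L$. Choose $w$ with $(\mathbf u,w)\in I^\circ$ that avoids these subspaces for all roots $\zeta$ of $p_1$. By (4),

$$
(F_1(\zeta),\dots,F_N(\zeta))\neq0\qquad\text{for every root }\zeta\text{ of }e_1. \tag{5}
$$

*Step 3: counting normal vectors.* Let $\Delta\subset V$ consist of the vectors $v$ that occur in tangent vectors of $I$ with $t_1=0$. It contains $Z_L$. Consider the map

$$
v\longmapsto\big(g\mapsto\langle u_j,gv\rangle\big)_{j=1}^N\in(P_L^*)^N .
$$

Its kernel is $Z_L$, and by (3) it sends $\Delta$ onto $0\oplus Q_2^\perp\oplus\dots\oplus Q_N^\perp$. Therefore

$$
\dim\Delta=\kappa+(N-1)\sigma.
$$

The polynomials in $Q_1/e_1$ have no common root, and $p_1\in Q_1$ has degree $L-1$. We can thus choose $q\in Q_1$ of degree $L-1$ such that $q/e_1$ vanishes at no eigenvalue and at no zero of $F_1$. In particular, $q(A)$ is invertible.

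Given $v\in\Delta$, take a holomorphic curve in $I^\circ$ through $(\mathbf u,w)$ along which $u_1$ is constant and $w'(0)=v$. By (a), $q$ extends holomorphically along the curve with $q(\varepsilon)w(\varepsilon)\in\mathcal T_1^\perp$. This last space is fixed, so differentiation gives $qv+q'(0)w\in\mathcal T_1^\perp$, where primes denote derivatives in $\varepsilon$. Hence

$$
P_Lw+q\Delta\ \subset\ P_Lw+\mathcal T_1^\perp.
$$

The right side has dimension $\nu+\sigma$, and $\dim P_Lw=L$ by Lemma 1. Let

$$
G=\{g\in P_L: (g/q)w\in\Delta\}.
$$

This space contains $q$, and we write $\dim G=1+\omega$. Since $P_Lw\cap q\Delta=Gw$, comparing dimensions yields

$$
\nu\ \ge\ \kappa+L-1+(N-2)\sigma-\omega. \tag{6}
$$

*Step 4: bounding $\omega$.* For nonzero $g\in G$, write $g/q=g_0/g_1$ in lowest terms, so that $\deg g_0\le\deg g_1\le L-1$. Let $\zeta$ be a root of $g_1$. Choose a polynomial $a$ of degree less than $\deg g_1$ with $ag_0\equiv g_1/(z-\zeta)\pmod{g_1}$. Then

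$$
\frac{ag_0}{g_1}-\frac1{z-\zeta}\in P_L .
$$

Since $u_1$ annihilates both $P_L\Delta$ and $P_Lw$, it follows that $F_1(\zeta)=0$. By the choice of $q$, the polynomial $g_1$ is coprime to $q/e_1$, and so it divides $e_1$. Consequently

$$
G\subset(q/e_1)\,P_{1+\deg e_1},\qquad \omega\le\deg e_1\le\sigma. \tag{7}
$$

The last inequality holds because $Q_1\subset e_1P_{L-\deg e_1}$.

Suppose first that $N=2$ and $\omega\ge1$. Then some $g_1$ is nonconstant, so $e_1$ has a root $\zeta$ with $F_1(\zeta)=0$. As $p_1(\zeta)=0$, we have $p_2(\zeta)\ne0$. Pairing the syzygy with $(z-\zeta)^{-1}w$ and using (4) gives $p_2(\zeta)F_2(\zeta)=0$. This contradicts (5). Hence $\omega=0$, and (6) is the claim.

Now suppose that $N\ge3$ and $\omega=\sigma$. Then equality holds throughout (7). Thus $e_1$ is nonconstant, and $(z-\zeta)^{-1}w\in\Delta$ for each of its roots $\zeta$. By (4), $F_1$ vanishes at all these roots, so the statement in (b) is true for every $j$.

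Fix one such root $\zeta$, and let $j\ge2$. By (4) and the description of $\Delta$ in Step 3, $g(\zeta)F_j(\zeta)=0$ for all $g\in Q_j$. Hence $F_j(\zeta)=0$ or $e_j(\zeta)=0$, and in the latter case (b) again gives $F_j(\zeta)=0$. This contradicts (5).

Therefore $\omega\le\sigma-1$, and (6) gives

$$
\nu\ge\kappa+L+(N-3)\sigma\ge\kappa+N+L-3.\qquad∎
$$

An induction now removes the hypothesis on the syzygy.

**Theorem 1.** *For every analytic dictionary with relation number $\nu$, every $A$, every $N\ge\ell$ and every $L\ge1$,*

$$
\rho(N,L)\ \ge\ \min\{NL,\ M,\ M-\nu-\delta+N+L-3\}. \tag{8}
$$

*Consequently*

$$
L^*(A,N)\le\max\{\lceil M/N\rceil,\ \nu+\delta+3-N\}.
$$

*For every $0\le\nu\le M-2$, there are a Gaussian dictionary with relation number $\nu$ and a cyclic $A$ for which both bounds are equalities for all $N\ge2$ and $L\ge1$.*

*Proof.* Call $(N,L)$ *deficient* if $\kappa=\kappa(N,L)\ge1$ and a general $\mathbf u$ has a nonzero syzygy in $P_L^N$. This is equivalent to $M-\kappa<\min(NL,M)$. It suffices to show that deficiency implies

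$$
\nu+\delta\ge\kappa+N+L-3. \tag{9}
$$

We use induction on $L$, for all triples $(V,A,Y)$ with $\ell\le N$ at once. There is no deficiency for $L=1$, because $Y$ spans $V^*$. There is none for $N=1$, because a nonzero syzygy would make $Z_L$ invariant. So let $N,L\ge2$.

*Case 1: a general $\mathbf u$ has a nonzero syzygy in $P_{L-1}^N$.* Then $(N,L-1)$ is deficient, and $\kappa(N,L-1)\ge\kappa+1$ by Lemma 1. The induction hypothesis gives (9).

*Case 2: for some eigenvalue $\zeta$, every syzygy of a general $\mathbf u$ vanishes at $\zeta$.* Let $\gamma\le N$ be the geometric multiplicity of $\zeta$. Restrict $A$ to $V'=(A-\zeta)V$, which has dimension $M-\gamma$. Let $Y'$ be the closure of the restriction of $Y$ to $V'$. It is an irreducible spanning cone of dimension at least $\dim Y-\gamma$, so its codimension satisfies $\nu'\le\nu$.

Multiplication by $z-\zeta$ identifies the syzygies in $P_{L-1}^N$ of the restricted sensors with the syzygies in $P_L^N$ of the original ones. By rank and nullity,

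$$
\kappa':=\kappa'(N,L-1)=\kappa+N-\gamma\ge1.
$$

So the restricted system is deficient at $(N,L-1)$.

The restriction shortens each Jordan block at $\zeta$ by one and leaves the other blocks unchanged. Its cyclic index is therefore still at most $N$. Moreover $\delta'=\delta-1$ if $\gamma=N$, and $\delta'=\delta$ otherwise. In both cases $\kappa'-\delta'\ge\kappa-\delta+1$, and the induction hypothesis gives (9).

*Case 3: neither of the above holds.* By the symmetry principle, for each $j$ a general $\mathbf u$ has a syzygy with $\deg p_j=L-1$. For each $j$ and each eigenvalue $\zeta$, it also has a syzygy with $p_j(\zeta)\neq0$. A general linear combination has all these properties at once.

Its components have no common root. Indeed, such a root would not be an eigenvalue, so it could be divided out, which would put us in Case 1. Proposition 2 now gives (9). This proves (8), and the bound on $L^*$ follows.

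For sharpness, take a progression of $\nu+2$ centers. Add $M-\nu-2$ further centers, each outside the rational affine span of the preceding ones. By Remark 1, the relation number is $\nu$. Proposition 1 with $b=s=1$ and $m=\nu+2$ gives a cyclic $A$ with

$$
\rho(N,L)\le M-\nu+N+L-3.
$$

Since $\rho\le\min(NL,M)$ always, and $\delta=0$ for $N\ge2$, equality holds in (8). ∎

**Corollary 1.** *If an analytic dictionary has $\nu\le\lceil2\sqrt M\rceil-3$, then $L^*(A,N)=\lceil M/N\rceil$ for every $A$ and every $N>\ell$. For every larger $\nu\le M-2$, this conclusion fails for some Gaussian dictionary with relation number $\nu$.*

*Proof.* Put $B=\lceil2\sqrt M\rceil$. The integer $N+\lceil M/N\rceil$ is at least $2\sqrt M$, and hence at least $B$. Theorem 1 then gives the first claim.

For the second, take $N=\lceil B/2\rceil\ge2$. Since $N\lfloor B/2\rfloor=\lfloor B^2/4\rfloor\ge M$, the sharp example in Theorem 1 has

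$$
L^*\ge\nu+3-N\ge\lfloor B/2\rfloor+1>\lceil M/N\rceil.\qquad∎
$$

**Remark 2.** The term $\delta$ cannot be dropped when $N=\ell$. Add two rationally independent centers to the four-term example of Section 3, so that $M=6$ and $\nu=2$. Let $A$ act on the new atoms as $\lambda I_2$, where $\lambda$ is a new eigenvalue. Multiplying the old syzygy by $z-\lambda$ shows that $\rho(2,3)\le5$. Without $\delta$, inequality (8) would give $6$.

### 4.3 Grid Dictionaries

Grids have nearly the largest possible relation number, so they need a different argument.

**Definition 2. (Grid)** A *grid of side* $m\ge2$ is a set

$$
\Big\{c_0+\sum_{k=1}^n a_kh_k:\ a_k\in\{0,\dots,m-1\}\Big\},
$$

where $h_1,\dots,h_n$ are linearly independent over $\mathbb Q$.

The usual uniform grid in $\mathbb R^d$ is an example with $n=d$. Throughout this subsection, the atoms are Gaussian and their centers form a subset of a grid of side $m$. By (1), we may identify $V$ with a space of polynomials in $\theta_1,\dots,\theta_n$ of degree at most $m-1$ in each variable. Up to scalars, general sensors are evaluations at general points of $\mathbb C^n$.

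The plan is to show that invisible trajectories obey a short recurrence with spatially varying coefficients, and that such a recurrence cannot persist for long.

Let $\mathbb F=\mathbb C(\theta)$. For $f\in V$, let $\varphi_f:\mathbb F[z]\to\mathbb F$ be the $\mathbb F$-linear map with $\varphi_f(z^t)=A^tf$. For monic $q\in\mathbb F[z]$, define the complex subspace

$$
S(q,T)=\{f\in V:\ \varphi_f(z^tq)=0\text{ for }0\le t<T\}.
$$

We will use a form of Bézout's identity that holds over any field:

**(B)** *If $q$ and $\tilde q$ are nonzero of degree at most $T$, then each $z^t\gcd(q,\tilde q)$ with $t<T$ lies in the span of the polynomials $z^iq$ and $z^i\tilde q$ with $i<T$.*

To see this, divide by the gcd and write $z^t=aq+\tilde a\tilde q$ with $\deg\tilde a<\deg q$. Then $\deg a<T$ as well.

**Lemma 2.** *Let $q\in\mathbb F[z]$ be monic with no root in $\mathbb C$. Let $T\ge\max(1,\deg q)$ and $0\neq f\in S(q,T)$. Then $q$ has a monic divisor $p$, of degree $\mu\ge1$, such that*

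$$
f\in S(p,T),\qquad H:=\det(A^{i+j}f)_{0\le i,j<\mu}\ne0,\qquad T<\mu m.
$$

*Proof.* Let $p$ be monic of least degree with $f\in S(p,T)$. It divides $q$ by (B), and $\mu\ge1$ because $f\ne0$.

On polynomials of degree less than $T+\mu$, the map $\varphi_f$ factors through a functional $\bar\varphi$ on $\mathbb F[z]/(p)$. The bilinear form $(g,\tilde g)\mapsto\bar\varphi(g\tilde g)$ is nondegenerate. Indeed, a monic $g$ of degree less than $\mu$ in its radical would satisfy $f\in S(g,T)$, contrary to minimality. Hence $H\neq0$.

As $p$ has no root in $\mathbb C$, it does not lie in $\mathbb C[z]$. By interpolation, there is $\zeta\in\mathbb C$ for which $p(\zeta)\in\mathbb F$ is nonconstant. Multiplication by $\zeta-z$ on $\mathbb F[z]/(p)$ has determinant $p(\zeta)$. For $t=T-\mu+1$, all polynomials in the next display have degree less than $T+\mu$, so

$$
H_t:=\det\big(\varphi_f((\zeta-z)^tz^{i+j})\big)_{0\le i,j<\mu}=p(\zeta)^tH.
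$$

The entries of both determinants lie in $V$. Thus $H$ and $H_t$ are nonzero polynomials of degree at most $\mu(m-1)$ in each variable.

Write $p(\zeta)=a/b$ with coprime polynomials $a,b$. Then $a^t$ divides $H_t$, and $b^t$ divides $H$. One of $a,b$ is nonconstant, so $t\le\mu(m-1)$. This is the inequality $T<\mu m$. ∎

**Lemma 3.** *If $p\in\mathbb F[z]$ is monic of degree $\mu\ge1$ with no root in $\mathbb C$, then*

$$
\dim S(p,T)\le M\Big(1-\frac{T}{\mu m}\Big)\qquad(0\le T\le\mu m).
$$

*Proof.* Write $S_T=S(p,T)$. Since $\varphi_f(z^tp)=\varphi_{A^tf}(p)$, the operator $A$ induces an injection $S_{T+1}/S_{T+2}\to S_T/S_{T+1}$. Hence $\dim S_T$ is convex in $T$. It equals $M$ at $T=0$, and by Lemma 2 it vanishes at $T=\mu m$. ∎

The next proposition supplies a recurrence that does not depend on where the sensors are placed.

**Proposition 3.** *Let $N\le M$, $s=\lfloor M/N\rfloor$ and $L\ge2s$. There is a monic $q\in\mathbb F[z]$ of degree at most $s$ such that $Z_L(\mathbf u)\subset S(q,L-s)$ for general $\mathbf u$.*

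*Proof.* Put $T=L-s\ge s$. Treat the coordinates of the sensor points $\xi_1,\dots,\xi_N$, together with those of $\xi_0=\theta$, as independent indeterminates. Let $\mathbb K$ be the field they generate over $\mathbb C$. For $i\ge1$, let $\mathbb K_i$ be the subfield obtained by omitting $\xi_i$. Let $u_j\in V^*\otimes\mathbb K$ be evaluation at $\xi_j$, and put

$$
W=\operatorname{span}_{\mathbb K}\{z^tu_j:\ 1\le j\le N,\ 0\le t<L\}.
$$

Fix $i\ge1$. Since $N(s+1)>M$, the $N$ vectors $u_j$ with $0\le j\le N$ and $j\neq i$ have a nonzero syzygy of degree at most $s$ over $\mathbb K_i$. After permuting their indeterminates and rescaling, we may assume that the coefficient of $u_0$ is a monic polynomial $q_i$. Then $z^tq_iu_0\in W$ for all $t<T$.

By (B), the monic polynomial $q=\gcd(q_1,\dots,q_N)\in\mathbb K[z]$ has the same property. Since $q$ divides $q_i$, its coefficients are algebraic over $\mathbb K_i$. The extension $\mathbb K/\mathbb K_i$ is purely transcendental, so they lie in $\mathbb K_i$. This holds for every $i$, and hence they lie in $\bigcap_i\mathbb K_i=\mathbb F$.

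Now specialize $\xi_1,\dots,\xi_N$ to general complex points. Pairing $z^tqu_0$ with $f\in Z_L(\mathbf u)$ gives $\varphi_f(z^tq)=0$ for all $t<T$. ∎

**Theorem 2.** *Suppose that the $M$ centers of a Gaussian dictionary lie in a grid of side $m$. For every $A$ and every $N$ with $\ell\le N\le M$,*

$$
L^*(A,N)\ \le\ \Big(1+\frac{(m+1)^2}{4m}\Big)\frac MN\ \le\ \Big(\frac m4+2\Big)\frac MN .
$$

*Proof.* Let $s=\lfloor M/N\rfloor$ and $L=L^*-1$. If $L<2s$, then $L^*\le2M/N$, which implies the bound. Otherwise put $T=L-s$, and take $q$ from Proposition 3. Factor it as $q=\pi q_0$, where $\pi\in\mathbb C[z]$ is monic and $q_0$ has no root in $\mathbb C$.

For each monic divisor $p$ of $q_0$ of degree $\mu\ge1$, put $S_p=S(p,T-\mu+1)$, and define

$$
\eta_p(j)=\min_{u_1,\dots,u_j\in Y}\ \dim\big(S_p\cap Z_\mu(u_1,\dots,u_j)\big),\qquad \eta_p(0)=\dim S_p.
$$

General sensors attain this minimum. The decrements $\eta_p(j)-\eta_p(j+1)$ are nonincreasing in $j$, because a further sensor imposes no more conditions on a subspace than on a space containing it. There are finitely many divisors $p$, and they do not depend on the sensors. We can therefore choose a general $\mathbf u\in Y^N$ that attains $\eta_p(N)$ for all of them.

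Since $L<L^*$, there is a nonzero $f_0\in Z_L(\mathbf u)$. The vector $f=\pi(A)f_0$ is nonzero by Lemma 1, and it lies in $S(q_0,T)\cap Z_{L-\deg\pi}(\mathbf u)$. Apply Lemma 2 to obtain $p$, $\mu$ and $H$. Since $\mu+\deg\pi\le s$ and $L\ge2s$, we have

$$
f,\ Af,\ \dots,\ A^{\mu-1}f\ \in\ S_p\cap Z_\mu(\mathbf u).
$$

Add a sensor at a point where $H$ does not vanish. Its first $\mu$ readings of these $\mu$ vectors form an invertible matrix. Hence $\eta_p(N)-\eta_p(N+1)\ge\mu$, and all earlier decrements are at least $\mu$ as well. Together with Lemma 3, this gives

$$
(N+1)\mu\ \le\ \dim S_p\ \le\ M\Big(1-\frac{T-\mu+1}{\mu m}\Big).
$$

Rearranging, and then maximizing over real $\mu$, we obtain

$$
T+1\ \le\ \mu(m+1)-\frac{(N+1)m}{M}\,\mu^2\ \le\ \frac{(m+1)^2}{4m}\cdot\frac{M}{N+1}.
$$

Since $L^*=T+1+s$, the theorem follows. ∎

**Corollary 2.** *Let the centers of a Gaussian dictionary form a full grid of side $m$, so that $M=m^n$. For $N\le M/2$, let $L_{\max}$ be the maximum of $L^*(A,N)$ over all $A$ with $\ell\le N$. Then*

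$$
\frac1{12}\min(m,N)\frac MN\ \le\ L_{\max}\ \le\ \frac54\min(m,N)\frac MN .
$$

*If $m\to\infty$, $N/m\to\infty$ and $N/M\to0$, then*

$$
L_{\max}=\Big(\frac14+o(1)\Big)\frac{mM}{N}.
$$

*The lower bounds hold already for matrices with any prescribed distinct real eigenvalues.*

*Proof.* The upper bounds follow from Theorem 2 and from $L^*\le M$.

The grid is a disjoint union of $m^{n-1}$ progressions of length $m$ with difference $h_1$. Put $b=\lceil2N/m\rceil$, which is at most $m^{n-1}$. Put $r=m^{n-1}/b$ and $s=\lfloor r\rfloor\ge1$. Since $N/b\le m/2$, Proposition 1 gives $L_{\max}\ge sm/2$. Moreover,

$$
\frac{rm}2=\frac M{2b}\ \ge\ \Lambda:=\frac{mM}{4N+2m}.
$$

From $s\ge r/2$ we obtain $L_{\max}\ge\Lambda/2\ge\min(m,N)M/(12N)$. From $s\ge r-1$ we obtain $L_{\max}\ge\Lambda-m/2$, which gives the asymptotic lower bound. ∎

## 5 Conclusion

For analytic dictionaries, the cyclic index determines how many point sensors are needed, while the time they need depends on the dictionary as well. With one sensor more than the cyclic index, a delay requires at least $\lceil2\sqrt M\rceil-2$ relations among the atoms. A Gaussian grid of side $m$ can be slower than unrestricted sensing by a factor of about $m/4$.

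These results concern exact rank at consecutive times, and the grid lower bounds concern worst-case dynamics. They do not bound the conditioning of the observability matrix. For example, a small generic perturbation of a grid makes $\nu=0$, but by continuity, the matrices that were singular remain nearly singular. A quantitative version in terms of approximate relations among the centers is left open.
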